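# Langevin Monte Carlo via landscape modification: a counterexample and a short proof of the corrected mixing bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Choi and Wang (2023) bounds the total variation error of Langevin Monte Carlo (LMC) on a modified landscape, with a log-Sobolev constant linear in the inverse temperature $\beta$. We show that the theorem is false as stated, so no proof at full strength exists. Its hypotheses are contradictory in dimension $d\ge2$. In dimension one, its inequality fails at low temperature for every finite choice of the constants. We then make two corrections: the function that defines the modification is capped, and the smoothness constant is given its true order $\sqrt\beta$. With these changes we prove the same inequality, with the claimed order of the log-Sobolev constant, in every dimension and for every step size. The proof uses no metastability theory. Finitely many translations and one integration by parts replace the Eyring–Kramers formula.

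## 1. Introduction

Let $H:\mathbb R^d\to\mathbb R$ be non-convex, with minimum value $H^*$, and let $\pi^0_\beta\propto e^{-\beta H}$. At low temperature, Langevin dynamics takes time of order $e^{\beta M}$ to reach $\pi_\beta^0$, where $M$ is the energy barrier (Holley, Kusuoka and Stroock 1989; Menz and Schlichting 2014). Landscape modification lowers the barrier by compressing the values of $H$ above a threshold $c$. Given a non-decreasing $C^1$ function $F$ that vanishes on $(-\infty,0]$, set

$$G^F(x)=H^*+\int_{H^*}^{H(x)}\frac{du}{1+\beta F(u-c)},\qquad \pi^F\propto e^{-\beta G^F},$$

and run

$$Y_{k+1}=Y_k-\eta\nabla G^F(Y_k)+\sqrt{2\eta/\beta}\,\xi_k,\qquad Y_0\sim\rho_0, \tag{1.1}$$

with independent standard Gaussians $\xi_k$. We write $\rho_k^F$ for the law of $Y_k$.

The construction originates with Fang, Qian and Gong (1997). Choi (2020, 2022) and Choi and Zhang (2021) developed it for Metropolis chains and annealing, and Chak (2024) uses a different flattening for importance sampling.

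The closest work is Theorem 7 of Choi and Wang (2023). For a particular $F=f$ of linear growth, it asserts that (1.1) approaches $\pi_\beta^0$ at a rate polynomial in $\beta$. We know of no other proof and of no earlier correction. Their argument applies the Eyring–Kramers formula of Menz and Schlichting (2014) to $G^f$, and then the LMC bound of Vempala and Wibisono (2019). That formula concerns a fixed potential whose gradient grows at infinity, whereas $G^f$ depends on $\beta$ and its gradient tends to zero. In fact $\pi^f$ has Cauchy-type tails, on which LMC is known to start slowly (Mousavi-Hosseini et al. 2023).

### 1.1. Our contributions

- **A disproof of the stated theorem** (Theorem 4). Its log-Sobolev bound, its smoothness bound and its total variation inequality each fail.
- **An elementary proof of the claimed log-Sobolev order once $f$ is capped** (Theorem 5). Every point of a large compact set can be moved into the deepest well along a translate of one of finitely many paths, with little loss of density. Translations preserve Lebesgue measure, so a Poincaré inequality follows directly. We need no decomposition into basins and no asymptotics at saddles.
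- **The three-term total variation bound for the capped algorithm** (Theorem 5). An averaging argument shows that the Poincaré constant governs the discretization error of the last iterate.

The paths are a version of the method of Holley and Stroock (1988) and Holley, Kusuoka and Stroock (1989). The tail estimate and its use follow the Lyapunov method of Bakry et al. (2008) and Cattiaux, Guillin and Wu (2010). Time-averaged Fisher information bounds for LMC are due to Balasubramanian et al. (2022).

## 2. Preliminaries

We identify a measure with its density. Write $D_{TV}(p,\nu)=\frac12\int|p-\nu|$, and let $J(p\|\nu)=\int|\nabla\log(p/\nu)|^2\,dp$ be the relative Fisher information.

**Definition 1** (Poincaré and log-Sobolev constants). Put $\mathcal E(\phi)=\int|\nabla\phi|^2d\nu$. Then $C_{PI}(\nu)$ and $C_{LSI}(\nu)$ are the least constants in

$$\operatorname{Var}_\nu(\phi)\le C_{PI}\,\mathcal E(\phi),\qquad \operatorname{Ent}_\nu(\phi^2)\le C_{LSI}\,\mathcal E(\phi).$$

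The second inequality says that $D_{KL}(p\|\nu)\le \frac14C_{LSI}J(p\|\nu)$, and it implies the first. For a positive continuous density it suffices to test $\phi\in C_c^\infty+\mathbb R$.

**Assumption 2.1** (Smoothness and growth). $H\in C^2$, $\|\nabla^2H\|\le L$, and $\liminf_{|x|\to\infty}|\nabla H(x)|/|x|>0$.

**Assumption 2.2** (Non-degeneracy). The Hessian is invertible at every critical point. There is a unique global minimizer $m_1$, and at least one other local minimizer.

The critical points are then finite in number. Order the local minimizers so that $H(m_1)<H(m_2)\le H(m_3)\le\cdots$. Let $\widehat H(m_1,m_i)$ be the infimum, over paths from $m_i$ to $m_1$, of the maximum of $H$ on the path. The energy barrier is

$$M=\max_{i\ge2}\big(\widehat H(m_1,m_i)-H(m_i)\big)>0.$$

**Assumption 2.3** (Parameters). $\delta>0$, $H^*<c<H(m_2)-\delta$, and $\beta>1/\delta$.

These assumptions follow from those of Choi and Wang. In particular, their condition $(\mathrm{A1}_{\mathrm{LSI}})$ gives our growth condition because $|\Delta H|\le dL$. Their Section 3.1 and Table 1 specify that $m_2$ is the second lowest minimizer. We read their Morse condition in its usual sense, since their displayed formula would exclude the saddles they require.

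The next two propositions collect the outside results used in the proofs. Neither concerns energy barriers.

**Proposition 2** (Classical inequalities).

(a) (Gross 1975) $C_{LSI}(N(0,\alpha^{-1}I))\le2/\alpha$.

(b) (Brascamp and Lieb 1976) If $\nabla^2U\succeq\alpha I$ on a ball, with $\alpha>0$, then the probability measure proportional to $e^{-U}$ on that ball has $C_{PI}\le1/\alpha$.

(c) (Rothaus 1985) If $\tilde\phi=\phi-\int\phi\,d\nu$, then $\operatorname{Ent}_\nu(\phi^2)\le\operatorname{Ent}_\nu(\tilde\phi^2)+2\int\tilde\phi^2d\nu$.

(d) (Pinsker; Le Cam) $D_{TV}(p,\nu)^2\le\frac12D_{KL}(p\|\nu)$ and $D_{TV}(p,\nu)^2\le1-(\int\sqrt{p\nu})^2$.

The last expression equals $\operatorname{Var}_\nu(\sqrt{p/\nu})$. Hence, as in Guillin et al. (2009),

$$D_{TV}(p,\nu)^2\le\tfrac14C_{PI}(\nu)\,J(p\|\nu). \tag{2.1}$$

**Proposition 3** (Entropy dissipation). Let $\nu\propto e^{-V}$, where $V\in C^2$ has a Lipschitz gradient. For a step $h>0$ and a Brownian motion $W$, define

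$$X_t=X_{jh}-(t-jh)\nabla V(X_{jh})+\sqrt2\,(W_t-W_{jh}),\qquad jh\le t\le(j+1)h.$$

Let $p_t$ be the law of $X_t$, and put

$$D_t=D_{KL}(p_t\|\nu),\qquad J_t=J(p_t\|\nu),\qquad \mathrm{err}_t=\mathbb E|\nabla V(X_t)-\nabla V(X_{jh})|^2.$$

If $D_0<\infty$, then $D_t$ is continuous, and between grid times

$$\dot D_t=-J_t+\mathbb E\big\langle\nabla\log\tfrac{p_t}{\nu}(X_t),\,\nabla V(X_t)-\nabla V(X_{jh})\big\rangle\le-\tfrac34J_t+\mathrm{err}_t .$$

The identity is the Fokker–Planck computation in the proof of Lemma 3 of Vempala and Wibisono (2019); see also Balasubramanian et al. (2022). The inequality is Young's.

## 3. Main results

Choi and Wang choose

$$f(u)=\begin{cases}0,&u\le0,\\[2pt] \frac{20}{3\delta}u^2,&0<u\le\frac\delta4,\\[2pt] \frac{5\delta}6-\frac{20}{3\delta}(u-\frac\delta2)^2,&\frac\delta4<u\le\frac\delta2,\\[2pt] \frac{5\delta}6+\frac\delta6\exp\!\Big(\frac32-\frac{3\delta^2}{8(u-\delta/2)^2}\Big),&\frac\delta2<u\le\delta,\\[2pt] u,&u>\delta.\end{cases}$$

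Fix any $b\ge\max\{M,\delta\}$, and define the capped function

$$\bar f(u)=\begin{cases}f(u),&u\le b,\\ u-(u-b)^2/(2b),&b<u\le2b,\\ 3b/2,&u>2b.\end{cases}$$

It is non-decreasing and $C^1$. The update rule (1.1) is the same for $f$ and $\bar f$ wherever $H\le c+b$.

### 3.1. Some commonly used notations

Let $\mu$ be Lebesgue measure, and set

$$\Lambda=1+\frac{M}{H(m_2)-c},\qquad R_\beta(I)=\Big(\frac{\beta L}{2\pi}\Big)^{d/2}\big(\mu(c\le H\le c+\delta)+I\big)e^{-\beta(c-H^*)},$$

$$I_0=\int_{H>c+\delta}\frac{2\delta}{H-c}\,dx,\qquad \bar I=\int_{H>c+\delta}\exp\Big(-\int_\delta^{H(x)-c}\frac{du}{\delta+\bar f(u)}\Big)dx .$$

Neither integral depends on $\beta$. The inequality under study, with constants $C$, $\ell$ and $I$, is

$$D_{TV}(\rho_k^F,\pi_\beta^0)\le e^{-\frac{\eta k}{2\beta C}}\sqrt{2D_{KL}(\rho_0\|\pi^F)}+4\sqrt{\eta d\,\ell^2C/\beta}+R_\beta(I). \tag{3.1}$$

### 3.2. Failure of the total variation bound as stated

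Choi and Wang assume that $I_0<I_1<\infty$. They assert (3.1) with $F=f$ and $I=I_1$, for all $\rho_0$ and $k$, all $\beta>\max\{\delta^{-2},\delta^{-1}\}$, and all $\eta\le\beta C/(16\ell^2)$. In their statement:

- $C=\mathcal O(\beta M\Lambda)$ is the log-Sobolev constant of $\pi^f$;
- $\ell$ is a smoothness constant of $G^f$, bounded independently of $\beta$.

**Theorem 4.** Let Assumptions 2.1 to 2.3 hold.

1. If $d\ge2$, then $I_0=\infty$ and $e^{-\beta G^f}$ is not integrable.
2. If $d=1$, then $I_0<\infty$ and $\pi^f$ exists, but $C_{PI}(\pi^f)=C_{LSI}(\pi^f)=\infty$.
3. Let $d=1$ and $I_0\le I<\infty$, and take $\beta$ so large that $R_\beta(I)<1$. For any $C,\ell\in(0,\infty)$ and every sufficiently small $\eta$, inequality (3.1) with $F=f$ fails for some $\rho_0$ and $k$.
4. If $c$ is a regular value of $H$, then $\liminf_{\beta\to\infty}\beta^{-1/2}\sup_x\|\nabla^2G^F(x)\|>0$ for both $F=f$ and $F=\bar f$.

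The one-dimensional case is not vacuous. Take $H(0)=0$ and

$$H'(x)=\frac{x(x-2)(x-3)}{1+x^2}=x-5+\frac{5x+5}{1+x^2}.$$

Both $H''$ and $H'''$ are bounded. The critical points are non-degenerate, with minima at $0$ and $3$ and a maximum at $2$. The weight $1/(1+x^2)$ is at least $1/5$ on $[0,2]$ and at most $1/5$ on $[2,3]$, so

$$H(3)\ge\frac15\int_0^3x(x-2)(x-3)\,dx=\frac9{20}.$$

With $c=\delta=1/10$ and $\beta$ large, all the hypotheses of Choi and Wang hold, and $c$ is a regular value.

### 3.3. Corrected bound on total variation mixing

**Theorem 5.** Let Assumptions 2.1 to 2.3 hold, in any dimension. There is a constant $A$, depending only on $H$, $b$ and a positive lower bound for $c-H^*$, such that the following holds with

$$C=A\Big(\beta M+\frac{\beta M^2}{H(m_2)-c}\Big),\qquad \ell=A\sqrt{\beta/\delta}.$$

The measure $\pi^{\bar f}$ exists, $C_{LSI}(\pi^{\bar f})\le C$, and $G^{\bar f}$ is $\ell$-smooth. Moreover, $\bar I$ is finite and $\bar I\le I_0$. Inequality (3.1) holds with $F=\bar f$ and $I=\bar I$, for every $\rho_0$, every $k\ge0$ and every $\eta>0$.

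Thus, for fixed $H,c,\delta,b$, the error is at most $\varepsilon+R_\beta(\bar I)$ after $\mathcal O\big(\beta^3\varepsilon^{-2}\log(2+D_{KL}(\rho_0\|\pi^{\bar f})/\varepsilon^2)\big)$ steps of size $\eta\asymp\varepsilon^2/\beta$.

**Remark 6** (Both corrections are needed). If $F$ is unbounded, then $G^F(x)=o(|x|^2)$. So $\pi^F$ cannot have the Gaussian tails that a log-Sobolev inequality forces by Herbst's argument. The order $\sqrt\beta$ of the smoothness constant is optimal by Theorem 4(4).

**Remark 7** (What is not claimed). Choi and Wang deduce from their smoothness bound that $\eta$ may be chosen independently of $\beta$. We do not recover this. Also, $A$ comes from a compactness argument and depends on $H$; the constant in their $\mathcal O$ depends on $H$ too. The formula for $C$ tracks $\beta$ and $H(m_2)-c$, and is not uniform over all landscapes with a given barrier.

## References

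- Bakry, D., Barthe, F., Cattiaux, P., and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.* 13.
- Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A., and Zhang, M. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. arXiv:2202.05214.
- Brascamp, H. J., and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Cattiaux, P., Guillin, A., and Wu, L. (2010). A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. *Probab. Theory Related Fields* 148.
- Chak, M. (2024). On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776.
- Chewi, S., Erdogdu, M. A., Li, M. B., Shen, R., and Zhang, M. (2021). Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. arXiv:2112.12662.
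- Choi, M. C. H. (2020). Improved Metropolis–Hastings algorithms via landscape modification with applications to simulated annealing and the Curie–Weiss model. arXiv:2011.09680.
- Choi, M. C. H. (2022). Landscape modification meets spin systems. arXiv:2208.10054.
- Choi, M. C. H., and Wang, Y. (2023). Improved Langevin Monte Carlo for stochastic optimization via landscape modification. arXiv:2302.03973.
- Choi, M. C. H., and Zhang, J. (2021). Improved annealing for sampling from multimodal distributions via landscape modification. arXiv:2111.02675.
- Fang, H., Qian, M., and Gong, G. (1997). An improved annealing method and its large-time behavior. *Stochastic Process. Appl.* 71.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Guillin, A., Léonard, C., Wu, L., and Yao, N. (2009). Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields* 144.
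- Holley, R., Kusuoka, S., and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83.
- Holley, R., and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115.
- Menz, G., and Schlichting, A. (2014). Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.* 42.
- Mousavi-Hosseini, A., Farghly, T., He, Y., Balasubramanian, K., and Erdogdu, M. A. (2023). Towards a complete analysis of Langevin Monte Carlo: beyond Poincaré inequality. arXiv:2303.03589.
- Rothaus, O. S. (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* 64.
- Vempala, S., and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. arXiv:1903.08568.

## Appendix A. Proofs of the main results

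We normalize $m_1=0$ and $H^*=0$. Then $|\nabla H(x)|\le L|x|$ and $H(x)\le L|x|^2/2$.

There is $\kappa>0$ with $|\nabla H(y)|\ge\kappa|y|$ for large $|y|$. From a distant point $x$, follow steepest descent at unit speed for time $|x|/2$. The path stays in $\{|y|\ge|x|/2\}$, so $H$ falls by at least $\kappa|x|^2/4$. Since $H\geq0$,

$$\kappa|x|^2/4\le H(x)\le L|x|^2/2\qquad\text{for large }|x|. \tag{A.1}$$

### A.1. Proof for the failure of the stated bound

**Proof of Theorem 4.** On $\{H>c+\delta\}$, the function $e^{-\beta G^f}$ is a constant multiple of $1/(H-c+1/\beta)$. By (A.1), both it and $1/(H-c)$ are of exact order $|x|^{-2}$ at infinity. They are therefore integrable there if and only if $d=1$. This gives (1) and the first two claims of (2).

Let $d=1$, and fix a non-zero $\phi\in C_c^\infty((1,2))$. Under $\pi^f$, the function $\phi(\cdot/n)$ has variance of order $n^{-1}$ and energy of order $n^{-3}$. This completes (2).

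For (3), fix $\eta$ so small that the last two terms of (3.1) sum to less than $1$. Let $\rho_0$ be uniform on $[n,n+1]$, and let $k=\lfloor\sqrt n\rfloor$. Then $D_{KL}(\rho_0\|\pi^f)=\mathcal O(\log n)$, so the first term of (3.1) tends to $0$ as $n\to\infty$.

On the other hand, $(G^f)'=H'/(1+\beta f(H-c))$ is bounded, by (A.1). Hence $\mathbb E|Y_k-Y_0|=\mathcal O(\sqrt n)$, and $\mathbb P(Y_k\ge n/2)\to1$. Since $\pi^0_\beta([n/2,\infty))\to0$, the left side of (3.1) tends to $1$. So (3.1) fails for large $n$.

For (4), use

$$\nabla^2G^F=\frac{\nabla^2H}{1+\beta F(H-c)}-\frac{\beta F'(H-c)}{(1+\beta F(H-c))^2}\nabla H\,\nabla H^{T}.$$

Put $u=\sqrt{3\delta/(20\beta)}$. For large $\beta$ we have $u\le\delta/4$, so $\beta F(u)=1$ and $\beta F'(u)=2/u$. Choose points $x_\beta$ with $H(x_\beta)=c+u$ that converge to a point of the regular level set $\{H=c\}$. Then $\|\nabla^2G^F(x_\beta)\|\ge|\nabla H(x_\beta)|^2/(2u)-L$, which has order $\sqrt\beta$. ∎

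### A.2. Existence and bias of the capped Gibbs distribution

From now on $G=G^{\bar f}$, $V=\beta G$ and $\nu=\pi^{\bar f}=e^{-V}/Z$. Fix $c_0$ with $0<c_0\le c$. The symbol $\lesssim$ hides constants that depend only on $H,b,c_0$, and the constants $A_1,A_2,\tau_0$ below have the same dependence. In particular $\delta\lesssim1\lesssim\beta$, because $1/\beta<\delta\le b$.

Write $V=\Phi(H)$, where $\Phi(0)=0$ and $\Phi'(u)=1/(\beta^{-1}+\bar f(u-c))$. Then

$$\Phi\text{ is concave},\qquad \theta:=\frac2{5b}\le\Phi'\le\beta,\qquad \Phi(u)=\beta u\ \text{ for }u\le c. \tag{A.2}$$

So $\theta H\le V\le\beta H$. By (A.1), $\nu$ exists and has Gaussian tails, and

$$(2\pi/\beta L)^{d/2}\le\int e^{-\beta H}\le Z\le\int e^{-\theta H}\lesssim1. \tag{A.3}$$

For $u\ge H(m_2)$ we have $\bar f(u-c)\ge\min\{u-c,b\}$, and hence $\Phi'(u)\le(u-c)^{-1}+b^{-1}$. Integrating gives the barrier reduction that underlies the idea of Choi and Wang:

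$$e^{\Phi(u+2M)-\Phi(u)}\le e^2\Big(1+\frac{2M}{u-c}\Big)\le15\Lambda\qquad\text{for }u\ge H(m_2). \tag{A.4}$$

**Lemma 8** (Bias). We have $\bar I<\infty$, $\bar I\le I_0$, and $D_{TV}(\nu,\pi^0_\beta)\le R_\beta(\bar I)$.

**Proof.** The first claim follows from (A.1), since $\bar f$ is bounded. The second follows from $\bar f(u)\le u$ for $u\ge\delta$.

By (A.2) and (A.3), $\nu\le\pi_\beta^0$ on $\{H\le c\}$. Therefore $D_{TV}(\nu,\pi_\beta^0)=\int(\nu-\pi^0_\beta)_+\le\nu(H>c)$. On $\{H>c\}$,

$$V\ge\beta c+\int_0^{H-c}\frac{du}{\delta+\bar f(u)}.$$

Integrating $e^{-V}/Z$ over this set and using (A.3) gives the third claim. ∎

### A.3. Proof for the Poincaré and log-Sobolev bounds

**Lemma 9** (Finitely many paths). Let $K$ be a sublevel set of $H$. There are a ball $B$ centred at $0$ and polygonal paths $\sigma_1,\dots,\sigma_n:[0,1]\to\mathbb R^d$ starting at $0$, all depending only on $H,K,c_0$, with the following properties.

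1. On $B$ we have $H\le c_0$, and $H$ is strongly convex.
2. For each $x\in K$ there is $j$ such that $x+\sigma_j(1)\in B$ and $\nu(x)\le15\Lambda\,\nu(x+\sigma_j(s))$ for all $s\in[0,1]$.

**Proof.** *Near the minimizers.* For each $i\ge2$, join $m_i$ to $0$ by a polygonal path in the open set $\{H<H(m_i)+2M\}$. Choose $r>0$ so small that:

- every translate of this path by less than $r$ stays in that set;
- $H\ge H(m_i)$ on the open ball $B(m_i,r)$;
- $B=B(0,r)$ satisfies (1).

A point $x\in B(m_i,r)$ reaches $B$ along the path translated by $x-m_i$, and (A.4) gives the density bound. A point of $B$ uses the constant path.

*Elsewhere.* The set $K'=K\setminus\bigcup_{i\geq1}B(m_i,r)$ is compact. Each $z\in K'$ has a neighbourhood $U$, a vector $q$ and a number $a>0$ with this property: from every $x\in U$, along one of the two segments $[x,x\pm q]$, the function $H$ is non-increasing and falls by at least $a$.

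Indeed, if $\nabla H(z)\ne0$, take $q$ short and parallel to $\nabla H(z)$. Otherwise $\nabla^2H(z)$ has a negative eigenvalue, and we take $q$ to be a short eigenvector for it. Then $H$ is strongly concave along both segments, and on one of them its initial slope is at most $0$.

By compactness, finitely many vectors $\pm q$ and a single $a>0$ serve all of $K'$. Starting from $x\in K$, repeat such steps. The path stays in $K$, and $\nu$ does not decrease along it. It enters some $B(m_i,r)$ within $\max_KH/a$ steps, and we then append the path from the first part. Only finitely many sequences of steps can occur. ∎

**Lemma 10.** $C_{PI}(\nu)\lesssim\Lambda$ and $C_{LSI}(\nu)\lesssim\beta\Lambda$.

**Proof.** *Tails.* Let $\phi\in C_c^\infty+\mathbb R$. By (A.2) and integration by parts,

$$\theta\int\phi^2|\nabla H|^2d\nu\le\int\phi^2\,\nabla H\cdot\nabla V\,d\nu=\int\big(\phi^2\Delta H+2\phi\nabla\phi\cdot\nabla H\big)d\nu .$$

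Bound the last term of the integrand by $\frac\theta2\phi^2|\nabla H|^2+\frac2\theta|\nabla\phi|^2$. Since $\Delta H\le dL$ and $|x|^2\lesssim1+|\nabla H|^2$, we obtain

$$\int|x|^2\phi^2d\nu\le A_1\Big(\mathcal E(\phi)+\int\phi^2d\nu\Big). \tag{A.5}$$

Fix a sublevel set $K$ containing $\{|x|^2\le2A_1\}$. Then $\int_{K^c}\phi^2d\nu\le\frac12\mathcal E(\phi)+\frac12\int\phi^2d\nu$, and so

$$\int\phi^2d\nu\le2\int_K\phi^2d\nu+\mathcal E(\phi). \tag{A.6}$$

*Poincaré inequality.* Apply Lemma 9 to $K$, and subtract a constant from $\phi$ so that $\int_B\phi\,d\nu=0$. For $x\in K$, integrate $\nabla\phi$ along the path of $x$ and use Cauchy–Schwarz:

$$(\phi^2\nu)(x)\lesssim\Lambda\sum_{j=1}^n\Big[(\mathbf 1_B\phi^2\nu)(x+\sigma_j(1))+\int_0^1(|\nabla\phi|^2\nu)(x+\sigma_j(s))\,ds\Big].$$

Integrate in $x$. By translation invariance of Lebesgue measure,

$$\int_K\phi^2d\nu\lesssim\Lambda\Big(\int_B\phi^2d\nu+\mathcal E(\phi)\Big).$$

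On $B$ we have $V=\beta H$, so Proposition 2(b) gives $\int_B\phi^2d\nu\lesssim\beta^{-1}\mathcal E(\phi)\lesssim\mathcal E(\phi)$. With (A.6), this proves $C_{PI}(\nu)\lesssim\Lambda$.

*Log-Sobolev inequality.* Let $g=N(0,(\beta L)^{-1}I)$. Since $V\le\beta L|x|^2/2$, (A.3) gives

$$\log(g/\nu)\le\log Z+\tfrac d2\log(\beta L/2\pi)\lesssim\beta .$$

Take any test function with $\int\phi^2d\nu=1$, and apply Proposition 2(a) to $\phi\sqrt{\nu/g}$:

$$\operatorname{Ent}_\nu(\phi^2)\le\frac2{\beta L}\int\Big|\nabla\phi+\frac\phi2(\beta Lx-\nabla V)\Big|^2d\nu+\int\phi^2\log\frac g\nu\,d\nu .$$

Now use $|\nabla V|\le\beta L|x|$ and (A.5). By homogeneity, every test function satisfies

$$\operatorname{Ent}_\nu(\phi^2)\lesssim\beta\Big(\mathcal E(\phi)+\int\phi^2d\nu\Big).$$

Apply this to $\phi-\int\phi\,d\nu$. Proposition 2(c) and the Poincaré inequality then give $C_{LSI}(\nu)\lesssim\beta\Lambda$. ∎

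### A.4. Proof for the corrected bound on total variation mixing

Put $\lambda=\sqrt{\beta/\delta}\gtrsim1$ and $w=\sqrt{1+\beta\bar f(H-c)}\ge1$, so that $\nabla G=\nabla H/w^2$.

**Lemma 11** (Smoothness). We have $\|\nabla^2G\|\lesssim\lambda$ and $|w(x)-w(y)|\lesssim\lambda|x-y|/(1+|x|)$.

**Proof.** The inequality $\bar f'^{\,2}\le\frac{80}{3\delta}\bar f$ holds everywhere. It is an equality up to $\delta/4$, and beyond that point $0\le\bar f'\le10/3$ and $\bar f\ge5\delta/12$. Hence $|\nabla w|\le3\lambda|\nabla H|$.

Also, $w$ is constant on $\{H\ge H(m_2)+2b\}$, and therefore outside a ball $B(0,R)$ with $1\le R\lesssim1$. So the Lipschitz constant and the oscillation of $w$ are both $\lesssim\lambda$, and $\|\nabla^2G\|\le L+2|\nabla H||\nabla w|\lesssim\lambda$.

For $|x|\le2R$, the second claim is the Lipschitz bound. For $|x|>2R$, either $w(x)=w(y)$ or $|x-y|\ge|x|/2$. In the latter case the oscillation bound applies. ∎

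Lemmas 8, 10 and 11 already give polynomial mixing through Theorem 1 of Vempala and Wibisono (2019). However, when that theorem is correctly rescaled, it yields a middle term of order $\beta$ times the one in (3.1). The remaining argument removes this factor and does not use their theorem.

Apply Proposition 3 with $h=\eta/\beta$, so that $X_{jh}$ has law $\rho_j:=\rho_j^{\bar f}$. We may assume $D_0<\infty$. As $\nu$ has Gaussian tails, $X_0$ then has a finite second moment, and so does every $X_t$. Let $Q_s$ be the Markov kernel $x\mapsto N(x-s\nabla V(x),2sI)$, and put

$$\tau=\eta\beta/\delta,\qquad v_j=D_{TV}(\rho_j,\nu).$$

**Lemma 12** (One step). There is $\tau_0\in(0,1]$ such that, if $\tau\le\tau_0$, then for $jh<t<(j+1)h$,

$$\text{(a)}\quad\dot D_t\le-\tfrac12J_t+\epsilon,\qquad\qquad\text{(b)}\quad v_{j+1}^2\le A_2\Lambda\,(J_t+\epsilon),$$

where $0<\epsilon\lesssim\tau$ and $\epsilon$ does not depend on $t$ or $\rho_0$.

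**Proof.** For $\tau\le1$ we have

$$\beta^2h=\tau\delta\lesssim\tau\le1,\qquad h\lesssim\lambda^2h=\tau/\beta\lesssim1 .$$

(a) Write $x=X_{jh}$ and $y=X_t$. With $\xi$ a standard Gaussian independent of $x$,

$$|y-x|\le h|\nabla V(x)|+\sqrt{2h}\,|\xi|\lesssim\sqrt h\,(1+|x|)(1+|\xi|).$$

By Lemma 11, $\zeta:=|w(x)-w(y)|\lesssim\sqrt{\tau/\beta}\,(1+|\xi|)$. Next,

$$\nabla V(y)-\nabla V(x)=\beta\,\frac{\nabla H(y)-\nabla H(x)}{w(y)^2}+\Big(\frac{w(x)^2}{w(y)^2}-1\Big)\nabla V(x).$$

Since $w\ge1$, this has norm at most $\beta L|y-x|+(2\zeta+\zeta^2)|\nabla V(x)|$. Therefore

$$\mathrm{err}_t\lesssim\beta^2h+\Big(\beta^2h^2+\frac\tau\beta\Big)\mathbb E|\nabla V(x)|^2\lesssim\tau+\frac\tau\beta\Big(\mathrm{err}_t+\mathbb E|\nabla V(y)|^2\Big).$$

Concavity of $\Phi$ gives $\Delta V\le\beta dL$. Integrating by parts, as in Chewi et al. (2021),

$$\mathbb E|\nabla V(y)|^2=\mathbb E\Delta V(y)+\mathbb E\big\langle\nabla V,\nabla\log\tfrac{p_t}\nu\big\rangle(y)\le\beta dL+\tfrac12\mathbb E|\nabla V(y)|^2+\tfrac12J_t .$$

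Together these give $\mathrm{err}_t\lesssim\tau(1+\mathrm{err}_t+J_t)$. For $\tau_0$ small enough, it follows that

$$\mathrm{err}_t\le\tfrac14J_t+\epsilon, \tag{A.7}$$

where $\epsilon$ is a constant multiple of $\tau$. Proposition 3 now gives (a).

(b) Let $s=(j+1)h-t$. Since Markov kernels contract total variation,

$$v_{j+1}\le D_{TV}(\rho_{j+1},p_tQ_s)+D_{TV}(p_t,\nu)+D_{TV}(\nu Q_s,\nu).$$

Given $(x,y)$, the law of $X_{(j+1)h}$ and the law $Q_s(y,\cdot)$ are Gaussians with covariance $2sI$. Their means differ by $s(\nabla V(y)-\nabla V(x))$. By convexity and Pinsker's inequality, the first term is at most $\sqrt{h\,\mathrm{err}_t/8}$.

The second term is $\lesssim\sqrt{\Lambda J_t}$, by (2.1) and Lemma 10. The third is at most $\sqrt{h\epsilon/2}$, by Pinsker's inequality and part (a) for the process started from $\nu$. Now (A.7) and $h\lesssim1$ give (b). ∎

**Proof of Theorem 5.** For $A$ large, Lemmas 8, 10 and 11 give every assertion except (3.1). The middle term of (3.1) equals $4\sqrt{dA^3M\Lambda\tau}$. For $A$ large it exceeds $1$ whenever $\tau>\tau_0$, and then (3.1) is trivial. So assume $\tau\le\tau_0$, and put $a=A_2\Lambda\epsilon\lesssim\Lambda\tau$.

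We first show that the chain started from $\nu$ stays near $\nu$. Integrating Lemma 12(a) gives

$$\frac1{Nh}\int_0^{Nh}J_t\,dt\le\frac{2D_0}{Nh}+2\epsilon .$$

By Lemma 12(b) and Cauchy–Schwarz, $\limsup_N\frac1N\sum_{j=1}^Nv_j\le\sqrt{3a}$. For all $j$ and $n$, comparison with $\rho_jQ_h^n=\rho_{j+n}$ gives $D_{TV}(\nu Q_h^n,\nu)\le v_j+v_{j+n}$. Averaging over $j$, we get

$$D_{TV}(\nu Q_h^n,\nu)\le2\sqrt{3a}\qquad\text{for every }n. \tag{A.8}$$

Now fix $k$. There are two cases.

- Suppose $J_t\ge4\epsilon$ at every non-grid time $t<kh$. Then $\dot D_t\le-J_t/4\le-D_t/C$ at these times. Pinsker's inequality gives $v_k\le e^{-kh/(2C)}\sqrt{D_0/2}$.
- Otherwise $J_t<4\epsilon$ for some $t\in(jh,(j+1)h)$ with $j<k$. Then $v_{j+1}\le\sqrt{5a}$ by Lemma 12(b). By (A.8), $v_k\le v_{j+1}+D_{TV}(\nu Q_h^{k-j-1},\nu)\le6\sqrt a$.

In both cases,

$$D_{TV}(\rho_k,\nu)\le e^{-\frac{\eta k}{2\beta C}}\sqrt{D_0/2}+6\sqrt a .$$

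For $A$ large, $6\sqrt a\le4\sqrt{dA^3M\Lambda\tau}$. Adding the bias from Lemma 8 proves (3.1). ∎

## Appendix B. Table of commonly used notations

| Notation | Meaning |
|---|---|
| $f$, $\bar f$ | the function of Choi and Wang, and its capped version |
| $G^F$, $\pi^F$, $\rho_k^F$ | modified landscape, its Gibbs measure, and the law of $Y_k$ |
| $M$, $\Lambda$ | energy barrier, and $1+M/(H(m_2)-c)$ |
| $V=\Phi(H)$, $\nu$ | $\beta G^{\bar f}$ and $\pi^{\bar f}$ |
| $h$, $\lambda$, $\tau$ | $\eta/\beta$, $\sqrt{\beta/\delta}$ and $\eta\beta/\delta$ |
| $D_t$, $J_t$ | KL divergence and Fisher information of $p_t$ relative to $\nu$ |
| $v_j$ | $D_{TV}(\rho_j^{\bar f},\nu)$ |
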